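\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\jy}{\langle y\rangle}
\title{Optimal coverage exponents for randomized quantile bounds under association and strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a randomized, rank-based confidence bound for a quantile of a stationary sequence with continuous marginal $F$. It is efficient, meaning that it agrees to first order with the normal bound with known variance, yet its coverage error can be far below the Berry--Esseen rate. If the sequence is associated and $\Cov(F(X_0),F(X_k))=O(k^{-\beta})$ with $\beta>2$, the error is at most $n^{-(\beta-2)/2}$ times a power of $\log n$. Under strong mixing at rate $O(k^{-\beta})$ with $\beta>1$ and positive asymptotic variance, it is at most $n^{-(\beta-1)/2+o(1)}$. Under exponential decay of either kind it is at most $\exp(-n^{1/2-o(1)})$. The three exponents are minimax among efficient one-sided bounds. For the first one, this is proved over all continuous marginals, at confidence levels other than $1/2$, and among bounds that are uniformly efficient on independent samples.
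\end{abstract}

\section{Introduction}
A family of real random variables is associated, in the sense of Esary, Proschan and Walkup \cite{EPW}, when any two bounded coordinatewise nondecreasing functions of finitely many of its members have nonnegative covariance.

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with continuous marginal $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Fix $0<p<1$ and put
\[
x_p=F^{-1}(p),\qquad x_{n,p}=F_n^{-1}(p),\qquad
\sigma^2=\sum_{k\in\mathbb Z}\Cov\big(I(X_0\le x_p),I(X_k\le x_p)\big),
\]
with left-continuous inverses. If the dependence is weak and $F'(x_p)>0$, then $\sqrt n(x_{n,p}-x_p)/a_p$ is asymptotically standard normal, where $a_p=\sigma/F'(x_p)$. For associated sequences with a regular density, Douge \cite{Douge} bounded the error of this approximation. His rate is $n^{-1/2}\log^2n$ when the covariances decay exponentially, and it lies between $n^{-1/6}$ and $n^{-1/3}$ when they are $O(k^{-\beta})$ with $\beta>6$. The statistical use of such a theorem, for instance for a value at risk, is that
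\begin{equation}\label{oracle}
x_{n,p}-z\,a_p\,n^{-1/2}
\end{equation}
lies below $x_p$ with probability close to $\gamma=\Phi(z)$, where $\Phi$ is the standard normal distribution function. However, $a_p$ is unknown.

We ask how close to $\gamma$ the coverage can be for a possibly randomized bound that is computed from the data and agrees with \eqref{oracle} to first order. The Berry--Esseen rate turns out not to be the limit. The best worst-case errors are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Dependence & Coverage error\\
\hline
associated, $\Cov(F(X_0),F(X_k))=O(k^{-\beta})$, $\beta>2$ & $n^{-(\beta-2)/2+o(1)}$\\
strongly mixing at rate $O(k^{-\beta})$, $\beta>1$, $\sigma>0$ & $n^{-(\beta-1)/2+o(1)}$\\
either kind, with exponential decay & $\exp(-n^{1/2+o(1)})$\\
\hline
\end{tabular}
\end{center}
The worst case is taken over all continuous marginals. The lower bound in the first line requires $\gamma\ne1/2$, and it requires the first-order agreement to be uniform over independent samples. No moment, density or Cram\'er condition is needed. In particular, under the conditions of \cite{Douge} the coverage error of our bound is $o(n^{-2})$. These results concern a corrected bound, not the normal approximation of $x_{n,p}$ itself.

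For strongly mixing sequences, Lahiri and Sun \cite{LS} obtained the Berry--Esseen rate $n^{-1/2}$ for $x_{n,p}$ when $\beta>12$, under further regularity conditions. The block bootstrap of Kuffner, Lee and Young \cite{KLY} estimates the law of $x_{n,p}$ with error $O_P(n^{-1/3+\varepsilon})$ when mixing is faster than every power. For smooth functions of means under Cram\'er-type conditions, the block bootstrap is second-order correct \cite{GK}, and batches separated by gaps give symmetric intervals with error $O(n^{-1})$ for suitable Markov chains \cite{HL}. Uniform bounds on coverage errors for independent data were studied in \cite{HJ}. We know of no earlier determination of the best coverage exponent under association or mixing.

For independent data, order statistics give distribution-free bounds for a quantile \cite{Thompson}, and randomization makes them exact \cite{Stevens}. Cutting a dependent sample into blocks leads instead to the mean of bounded variables with unknown law. For that problem, conservative intervals of asymptotically optimal width appear in \cite{RW,MR}. The closest work to ours is the preprint \cite{LOO}, where a leave-one-out method gives exact coverage and optimal width for independent observations. We therefore claim no novelty for exactness under independence. Our statistic is a leave-one-out unbiased estimator of a constant, of the kind studied by Hoeffding \cite{Hoeffding}, built from a solution of Stein's equation \cite{Stein}. We make it monotone and regular enough for its bias under dependence to be controlled by covariances or mixing coefficients alone. The resulting rates and the matching lower bounds are the contribution of this paper.

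Section 2 gives the conditions, the construction and the two theorems. Section 3 contains the lemmas, and Sections 4 and 5 prove the theorems. Known results used in the proofs are stated in the Appendix.

\section{Assumptions and main results}
Put $U_i=F(X_i)$. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$. Given a positive, nonincreasing, summable sequence $(d(k))_{k\ge1}$, consider the following conditions.
\begin{enumerate}
\item[(C.1)] $(X_i)$ is strictly stationary and $F$ is continuous.
\item[(C.2)] $(X_i)$ is associated and $\Cov(U_0,U_k)\le d(k)$ for all $k\ge1$.
\item[(C.3)] $\alpha(k)\le d(k)$ for all $k\ge1$, and $\sigma>0$.
\end{enumerate}
Let $\mathcal A(d)$ be the class of laws satisfying (C.1) and (C.2), and $\mathcal M(d)$ the class satisfying (C.1) and (C.3). Association gives $\sigma^2\ge p(1-p)$. If an associated square-integrable sequence has a bounded density $f$, then $\Cov(U_0,U_k)\le\|f\|_\infty^2\Cov(X_0,X_k)$ by Lemma \ref{Alip}. So the sequences of \cite{Douge} satisfy (C.2) with the same rate of decay.

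Fix $0<\gamma<1$ and put $z=\Phi^{-1}(\gamma)$. A \emph{bound} is a measurable function $L_n=L_n(X_1,\dots,X_n,\xi)$ with values in $[-\infty,\infty]$, where $\xi$ is uniform on $(0,1)$ and independent of the data. Its coverage error at a law $P$ and over a class $\mathcal P$ is
\[
\Delta_n(P)=|P(L_n\le x_p)-\gamma|,\qquad \Delta_n(\mathcal P)=\sup_{P\in\mathcal P}\Delta_n(P).
\]
We call $(L_n)$ \emph{efficient} at $P$ if
\begin{equation}\label{eff}
F(L_n)=F(x_{n,p})-z\sigma n^{-1/2}+o_P(n^{-1/2}).
\end{equation}
When $F'(x_p)>0$, this says that $L_n$ differs from \eqref{oracle} by $o_P(n^{-1/2})$.

\medskip\noindent\textbf{The construction.}
Let $H(y)=\frac12+\frac1\pi\arctan y$ and $H_t(y)=EH(y+\sqrt t\,Z)$, with $Z$ standard normal. For $w\in\R$ and $v\ge0$ define
\[
\zeta(v)=H_v^{-1}(\gamma),\qquad g(w,v)=\int_0^1H'_{(1-u^2)v}\big(uw+\zeta(v)\big)\,du .
\]
For $b\in\R^m$, with $W=\sum_jb_j$ and $V=\sum_jb_j^2$, put
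\begin{equation}\label{Psi}
\Psi(b)=\gamma+\sum_{j=1}^m b_j\,g(W-b_j,V-b_j^2).
\end{equation}
Lemma \ref{Lmono} provides $\delta=\delta(\gamma)\in(0,1]$ such that, for every $m$, $\Psi$ is coordinatewise increasing on $[-\delta,\delta]^m$ with values in $(0,1)$.

Choose a block length $\ell\ge1$ and a gap $r\ge1$ with $\ell+r\le n$, and a truncation level $\lambda>0$. Let $m=\lfloor n/(\ell+r)\rfloor$, and for $1\le j\le m$ put
\[
T_j(x)=\sum_{i=1}^{\ell}\big(I(X_{(j-1)(\ell+r)+i}\le x)-p\big),\qquad
b_j(x)=\delta\max\{-1,\min\{1,T_j(x)/\lambda\}\}.
\]
Our bound is
\begin{equation}\label{Ln}
L_n=\inf\{x\in\R:\ \Psi(b(x))\ge\xi\}.
\end{equation}
It is \emph{rank-based}: it equals $\pm\infty$ or an observation, and the choice depends only on the ranks and on $\xi$.

\begin{theorem}\label{T1}
Let $A,a>0$ and let $\eta_n\to\infty$ be arbitrary. In each of the following cases, $(\ell,r,\lambda)$ can be chosen so that \eqref{Ln} is efficient at every law of the class considered and the inequality holds for all large $n$.
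\begin{enumerate}
\item[(i)] If $d(k)=Ae^{-ak}$, then $\Delta_n(\mathcal A(d)\cup\mathcal M(d))\le\exp(-\sqrt n/\eta_n)$.
\item[(ii)] If $d(k)=Ak^{-\beta}$ with $\beta>2$, then $\Delta_n(\mathcal A(d))\le n^{-(\beta-2)/2}(\log n)^{B}$, where $B=B(\beta)$.
\item[(iii)] If $d(k)=Ak^{-\beta}$ with $\beta>1$, then $\Delta_n(\mathcal M(d))\le\eta_n\,n^{-(\beta-1)/2}$.
\end{enumerate}
In (i) and (iii) the choice depends only on $n$ and $\eta_n$. In (ii) a choice depending only on $n$ gives efficiency and the error $n^{-(\beta-2)/2+o(1)}$ for all $\beta>2$.
\end{theorem}

\begin{theorem}\label{T2}
Let $(L_n)$ be any sequence of bounds.
\begin{enumerate}
\item[(i)] Suppose that $(L_n)$ is efficient when the $X_i$ are independent and uniform on $(0,1)$. There are $c,K>0$, depending only on $p$ and $\gamma$, such that for all large $n$
\[
\Delta_n(\mathcal A(d)\cap\mathcal M(d))\ge c\sqrt n\;d(\lceil K\sqrt n\,\rceil).
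\]
\item[(ii)] Let $\gamma\neq1/2$ and $d(k)=Ak^{-\beta}$ with $\beta>2$. Suppose that \eqref{eff} holds for independent samples, uniformly over continuous $F$. There is $c>0$ such that for all large $n$
\[
\Delta_n(\mathcal A(d))\ge c\,n^{-(\beta-2)/2}(\log n)^{-\beta}.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{T2}(i) gives the lower bounds $e^{-C\sqrt n}$ and $cn^{-(\beta-1)/2}$ in cases (i) and (iii) of Theorem \ref{T1}. The bound \eqref{Ln} has the uniformity required in Theorem \ref{T2}(ii), because for independent samples the law of $(F(L_n),F(x_{n,p}))$ does not depend on $F$.

The laws used for Theorem \ref{T2}(i) have bounded densities that are smooth near $x_p$. For rank-based bounds, the proof of Theorem \ref{T2}(ii) needs only uniform marginals. If one assumes a smooth density and also admits bounds that are not rank-based, our results place the best exponent under association between $(\beta-2)/2$ and $(\beta-1)/2$ but do not determine it.

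\medskip\noindent\textbf{Two-sided intervals.}
Let $\gamma>1/2$, and let $L_n'$ be the bound \eqref{Ln} of level $1-\gamma$, computed with the same $\xi,\delta,\ell,r,\lambda$ as $L_n$. Lemma \ref{Lmono} gives $L_n\le L_n'$ if $\delta$ is small enough. So $[L_n,L_n')$ covers $x_p$ with probability $2\gamma-1$, up to the sum of the two one-sided errors.

\medskip\noindent\textbf{Finite-range dependence.}
By \eqref{covmix} below, the coverage is exactly $\gamma$ when $\lambda=\ell$ and $\alpha(r)=0$. This applies to the moving averages simulated in \cite{Douge} as soon as $r\ge100$. We have not computed $\delta$, and we make no claim about the length of the intervals in small samples.

\section{Preliminaries}
The letters $c,C$ denote positive constants that may change from line to line. In Lemmas \ref{Lder}--\ref{Lmono} they depend only on the confidence levels and on the order of differentiation. Write
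\[
s=\sqrt{1+v},\qquad y=w+\zeta(v),\qquad \jy=1+|y|,\qquad \Lambda(y)=\frac{s}{\jy(s+\jy)},
\]
and $h(w,v)=H(y)$, $g_{ij}=\partial_w^i\partial_v^jg$. We have $\partial_tH_t=\frac12H_t''$. Integrating the derivative of $u\mapsto H_{(1-u^2)v}(uw+\zeta(v))$ over $[0,1]$ therefore gives Stein's equation
\begin{equation}\label{stein}
w\,g-v\,g_{10}=h-\gamma .
\end{equation}

\begin{lemma}\label{Lder}
We have $\zeta(v)=z\sqrt v+O(1)$ and $|\zeta^{(j)}(v)|\le Cs^{1-2j}$ for $j\ge0$. With $N=i+2j$,
\[
|g_{ij}|\le\begin{cases}C(s+|w|)^{-1},&N\le1,\\ Cs^{-2}\Lambda(y),&N=2,\\ Cs^{-2}\jy^{-2},&N\ge3.\end{cases}
\]
\end{lemma}

\begin{proof}
For $0\le\theta\le1$, let $q_\gamma(\theta)$ be the $\gamma$-quantile of the law with characteristic function $\exp(-\theta|t|-(1-\theta^2)t^2/2)$. This law has a positive density, and by Fourier inversion its distribution function is jointly smooth in the argument and in $\theta$. Hence $q_\gamma\in C^\infty[0,1]$, with $q_\gamma(0)=z$. The claims on $\zeta$ follow from
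\begin{equation}\label{zeta}
\zeta(v)=s\,q_\gamma(1/s).
\end{equation}

In the formula $H_t^{(l+1)}(x)=\pi^{-1}\mathrm{Re}\int_0^\infty(\mathrm i\omega)^le^{\mathrm i\omega x-\omega-t\omega^2/2}d\omega$, rotate the half-line by the angle $\pm\pi/8$, according to the sign of $x$. This gives
\[
|H_t^{(l+1)}(x)|\le C(1+\sqrt t+|x|)^{-l-1},\qquad l\ge0.
\]
Applying $\partial_w^i\partial_v^j$ to the integrand of $g$ produces terms $H^{(l+1)}_{(1-u^2)v}(uw+\zeta)$ with $l\le N$ and coefficients $O(s^{l-N})$. Therefore
\begin{equation}\label{basic}
|g_{ij}|\le C\int_0^1\min(D_u,s)^{-N-1}du,\qquad D_u=1+\sqrt{(1-u^2)v}+|uw+\zeta|.
\end{equation}
Note that $D_u\ge s\sqrt{1-u}$. Fix $M\ge1$ with $|\zeta|\le Ms/4$.

Suppose first that $|w|\le Ms$. Then $\jy\le Cs$ and $|y|\le|uw+\zeta|+(1-u)Ms$, so that $\jy+s\sqrt{1-u}\le C\min(D_u,s)$. Hence
\[
|g_{ij}|\le Cs^{-2}\int_0^s t\,(\jy+t)^{-N-1}dt.
\]
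This is at most $C/s$ for $N\le1$ and at most $Cs^{-2}\jy^{1-N}$ for $N\ge2$, as required.

Suppose now that $|w|>Ms$, so that $\jy\asymp|w|$. Considering $u\le1/2$ and $u>1/2$ separately shows that $D_u\ge cs$. By \eqref{basic}, each $m_{ij}:=s^{N+1}|g_{ij}|$ is bounded. Differentiating \eqref{stein} yields
\[
\frac{|w|}{s}\,m_{ij}\le s^N|\partial_w^i\partial_v^j(h-\gamma)|+i\,m_{i-1,j}+m_{i+1,j}+j\,m_{i+1,j-1}.
\]
The first term on the right is at most $1$ if $N=0$. If $N\ge1$, it is at most
\[
C\sum_{l=1}^Ns^l|H^{(l)}(y)|\le C\sum_{l=1}^Ns^l|w|^{-l-1}\le C(s/w)^2.
\]
One application of the inequality gives $m_{ij}\le Cs/|w|$ for all $i,j$. A second gives $m_{ij}\le C(s/w)^2$ for $N\ge1$. Thus $|g|\le C/|w|$, and $|g_{ij}|\le Cs^{1-N}w^{-2}$ for $N\ge1$. These imply the stated bounds.
\end{proof}

\begin{lemma}\label{Lfour}
There is a finite complex measure $\mu$ on $\R^2$ such that, for $w\in\R$ and $v\ge0$,
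\[
g(w,v)=\int e^{\mathrm i(t_1w+t_2v)}\,\mu(dt_1,dt_2).
\]
\end{lemma}

\begin{proof}
Take a smooth partition of unity $(\chi_l)_{l\ge0}$ on $\R$ such that $1+|v|\asymp4^l$ on the support of $\chi_l$ and $|\chi_l'|\le C4^{-l}$. Put $G(w,v)=g(w,|v|)\chi_l(v)$. By Lemma \ref{Lder} and $\Lambda(y)\le1/\jy$, the weak derivatives of $G$ satisfy
\[
\|G\|_2+\|\partial_wG\|_2\le C2^{l/2},\qquad \|\partial_vG\|_2+\|\partial_w\partial_vG\|_2\le C2^{-l}.
\]
The Cauchy--Schwarz inequality with weight $(1+t_1^2)(1+R^2t_2^2)$ and Plancherel's theorem give $\|\widehat G\|_1\le C(R^{-1/2}2^{l/2}+R^{1/2}2^{-l})$. For $R=2^{3l/2}$ this is $C2^{-l/4}$, which is summable in $l$. Fourier inversion completes the proof.
\end{proof}

\begin{lemma}\label{Lmono}
Let $\delta>0$ be small enough, depending only on $\gamma$. For every $m$, the function $\Psi$ is coordinatewise increasing on $[-\delta,\delta]^m$, takes values in $(0,1)$ there, and satisfies
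\begin{equation}\label{close}
|\Psi(b)-H(y)|\le C\delta\Lambda(y)\le C\delta/\jy,
\end{equation}
where $s$ and $y$ are evaluated at $(W,V)$. If $\Psi'$ corresponds to a level $\gamma'<\gamma$ and $\delta$ is small enough, depending only on $\gamma$ and $\gamma'$, then $\Psi'\le\Psi$ on $[-\delta,\delta]^m$.
\end{lemma}

\begin{proof}
For $|t|\le1$ and $v\ge t^2$, let $R(t,w,v)=g(w-t,v-t^2)-g(w,v)+t\,g_{10}(w,v)$. By \eqref{stein},
\[
\Psi(b)=h(W,V)+\sum_jb_jR(b_j,W,V).
\]
Both $s$ and $\jy$ change by bounded factors when $w$ and $v$ move by at most $1$. Also $s^{-2}\Lambda(y)\le\jy^{-2}$. So Taylor's formula and Lemma \ref{Lder} give
\[
|R|\le Ct^2s^{-2}\Lambda(y),\qquad|\partial_tR|\le C|t|\jy^{-2},\qquad|\partial_wR|+|\partial_vR|\le Ct^2s^{-2}\jy^{-2}.
\]
Since $\sum_j|b_j|^3\le\delta V\le\delta s^2$, we obtain \eqref{close}. As $\min(H(y),1-H(y))\ge c/\jy$, it follows that $0<\Psi<1$ for small $\delta$. Next,
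\begin{align*}
\frac{\partial\Psi}{\partial b_i}&=H'(y)\big(1+2b_i\zeta'(V)\big)+(R+b_i\partial_tR)(b_i,W,V)+\sum_jb_j(\partial_wR+2b_i\partial_vR)(b_j,W,V)\\
&=H'(y)+O(\delta\jy^{-2}).
\end{align*}
This is positive for small $\delta$, because $H'(y)\ge\pi^{-1}\jy^{-2}$.

Finally, let $y'$ correspond to $\gamma'$. By \eqref{zeta} and the continuity of $q_\gamma-q_{\gamma'}>0$, we have $y-y'\ge cs$. Hence $H(y)-H(y')\ge\pi^{-1}\int_0^{cs}(\jy+t)^{-2}dt\ge c\Lambda(y)$, and in the same way $H(y)-H(y')\ge c\Lambda(y')$. Now apply \eqref{close} at both levels.
\end{proof}

Define
\[
\Gamma(k)=\sup_{u,u'}\big|\Cov\big(I(U_0\le u),I(U_k\le u')\big)\big|.
\]
Clearly $\Gamma(k)\le\alpha(k)$. Under association, the usual bound on $\Gamma(k)$ has the exponent $1/3$. Its improvement to essentially $1/2$ is due to Demichev \cite{Dem}. We include a short proof of the form that we need.

\begin{lemma}\label{Lcov}
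Let $(U_0,U_k)$ be associated with uniform marginals, and suppose that $\Cov(U_0,U_k)\le\varepsilon^2$ with $0<\varepsilon\le1/2$. Then $\Gamma(k)\le C\varepsilon\log(1/\varepsilon)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $f_0=I(U_0\le u)$ and $\tilde f_0=I(U_k\le u')$. Their covariance is nonnegative. For $t>0$ let
\[
f_t=\min\{1,(u+t-U_0)_+/t\},\qquad \tilde f_t=\min\{1,(u'-U_k)_+/t\}.
\]
The variables $f_t-f_0$ and $\tilde f_0-\tilde f_t$ are nonnegative with means at most $t$. With $J=\lceil\log_2(1/\varepsilon)\rceil$ and $D_j=f_{2^j\varepsilon}-f_{2^{j-1}\varepsilon}\ge0$, we have
\[
f_0=f_{2^J\varepsilon}-(f_\varepsilon-f_0)-\sum_{j=1}^JD_j.
\]
Nonnegative variables satisfy $-\Cov(Y,Y')\le EY\,EY'$. Together with Lemma \ref{Alip}, this gives
\[
-\Cov(D_j,\tilde f_0)=-\Cov(D_j,\tilde f_{2^{-j}})-\Cov(D_j,\tilde f_0-\tilde f_{2^{-j}})\le\frac{3}{2^j\varepsilon}\,2^j\varepsilon^2+2^j\varepsilon\,2^{-j}=4\varepsilon.
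\]
Moreover $|\Cov(f_\varepsilon-f_0,\tilde f_0)|\le\varepsilon$ and $\Cov(f_{2^J\varepsilon},\tilde f_0)\le\Cov(f_{2^J\varepsilon},\tilde f_\varepsilon)+\varepsilon\le2\varepsilon$. Thus $\Cov(f_0,\tilde f_0)\le(4J+3)\varepsilon$.
\end{proof}

The next lemma allows blocks of length $n^{1-o(1)}$ under association. Its proof combines a squaring argument in the manner of Hoffmann-J{\o}rgensen \cite{HoJ} with a smoothing of the indicators at the scale of the deviation.

\begin{lemma}\label{Ltail}
Assume (C.1) and (C.2) with $d(k)=Ak^{-\beta}$, $\beta>2$. There are $\kappa=\kappa(\beta)>0$ and constants $c,C$ depending only on $A$ and $\beta$ such that, for $\ell\ge1$, $t>0$ and $u\in[0,1]$,
\[
P\Big(\Big|\sum_{i=1}^\ell\big(I(U_i\le u)-u\big)\Big|>t\Big)\le C\exp\big(-c(t/\sqrt\ell)^\kappa\big)+C\ell^2t^{-\beta-2}.
\]
\end{lemma}

\begin{proof}
Let $\psi:[0,1]\to[0,1]$ be monotone, in either direction. For an integer interval $J$, let $M_J(\psi)$ be the maximum of $\sum_{i\in J'}(\psi(U_i)-E\psi(U_i))$ over the subintervals $J'$ of $J$, the empty one included. Put
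\[
Q_K(t)=\sup_\psi P\big(M_{[1,K]}(\psi)>t\big).
\]
Then $Q_K(t)=0$ for $t\ge K$. Either $\psi$ or $1-\psi$ is almost everywhere a mixture of the functions $I(\cdot\le u)$. Hence $\Cov(\psi(U_0),\psi(U_k))\le\Gamma(k)$, which is summable by Lemma \ref{Lcov}. Applying Lemma \ref{Amax} to the summands and to their negatives, we get
\begin{equation}\label{cheb}
Q_K(t)\le C_0K/t^2.
\end{equation}

Fix an integer $D\ge4^{\beta+3}$ and let $t\le DK$, $\tau=t/(2D)$. Split $[1,DK]$ into $D$ intervals $J$ of length $K$. Since $M_{[1,DK]}\le\sum_JM_J$, the event $M_{[1,DK]}>t$ requires either that some $M_J>t/4$, or that $M_J>\tau$ and $M_{J'}>\tau$ for two nonadjacent intervals.

To bound the second possibility, put $\varepsilon=\tau/(2K)$. Average $\psi$ over a window of length $\varepsilon$ on the side where it is larger, extending it by $1$ on that side. The result $\psi^+$ is monotone, $[0,1]$-valued and $\varepsilon^{-1}$-Lipschitz, with $\psi^+\ge\psi$ and $\int_0^1(\psi^+-\psi)\le\varepsilon$. Thus $M_J(\psi)>\tau$ implies $M_J(\psi^+)>\tau/2$. Let $\chi$ rise linearly from $0$ to $1$ on $[\tau/4,\tau/2]$ and be constant elsewhere. By Lemma \ref{Alip},
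\[
E\,\chi(M_J(\psi^+))\chi(M_{J'}(\psi^+))\le Q_K(\tau/4)^2+\Big(\frac4{\tau\varepsilon}\Big)^2AK^{2-\beta}.
\]
The last term equals $64AK^{4-\beta}\tau^{-4}$. It is at most $CK^2t^{-\beta-2}$, because $t\le DK$ and $\beta>2$. So, for all $t>0$,
\begin{equation}\label{rec}
Q_{DK}(t)\le DQ_K(t/4)+D^2Q_K\big(t/(8D)\big)^2+C_1(DK)^2t^{-\beta-2}.
\end{equation}

Define $\kappa$ by $(8\sqrt D)^\kappa=3/2$. Choose $R\ge1$ such that
\[
De^{1-2^\kappa\theta}+4D^2e^{2-4\theta/3}\le e^{1-\theta}\qquad\text{for }\theta\ge R.
\]
Then choose $x_0\ge1$ so large that $\varepsilon_0=64DC_0x_0^{-2}$ satisfies $\varepsilon_0\le e^{-R}$ and $2\varepsilon_0(8D)^{\beta+2}\le1/4$. We claim that, when $K$ is a power of $D$,
\begin{equation}\label{ind}
Q_K(t)\le e^{1-\theta(K,t)}+2C_1K^2t^{-\beta-2},\qquad\theta(K,t)=\big(t/(x_0\sqrt K)\big)^\kappa.
\end{equation}
This is clear for $K=1$. Assume it for $K$, and write $\theta=\theta(DK,t)$ and $\Theta=2C_1(DK)^2t^{-\beta-2}$. The claim for $DK$ is trivial if $\theta\le1$, and it follows from \eqref{cheb} if $1\le\theta\le R$.

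Let $\theta>R$. The first term in \eqref{rec} is at most $De^{1-2^\kappa\theta}+\Theta/4$. The number $Q=Q_K(t/(8D))$ is at most $\varepsilon_0$ by \eqref{cheb}. By \eqref{ind} it is also at most $q_1+q_2$, where $q_1=e^{1-2\theta/3}$ and $q_2=(8D)^{\beta+2}D^{-2}\Theta$. Hence $Q^2\le4q_1^2+2\varepsilon_0q_2$, and the second term in \eqref{rec} is at most $4D^2e^{2-4\theta/3}+\Theta/4$. The third term is $\Theta/2$. This proves \eqref{ind}.

To finish, take a power $K$ of $D$ with $\ell\le K<D\ell$, and use $\psi=I(\cdot\le u)$ and $\psi=I(\cdot>u)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}
\textbf{Coverage.} By Lemma \ref{Lmono}, $x\mapsto\Psi(b(x))$ is a nondecreasing, right-continuous step function with values in $(0,1)$. Therefore
\begin{equation}\label{dual}
L_n\le x\iff\xi\le\Psi(b(x)),\qquad x\in\R.
\end{equation}
Evaluating $T_j$, $b_j$, $W$ and $V$ at $x_p$, we obtain
\begin{equation}\label{identity}
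P(L_n\le x_p)-\gamma=\sum_{j=1}^mE[b_jG_j],\qquad G_j=g(W-b_j,V-b_j^2).
\end{equation}
Here $ET_j=0$, and $G_j$ depends only on the other blocks.

If $\lambda=\ell$, there is no truncation and $Eb_j=0$. By Lemma \ref{Lfour}, $G_j$ is an integral with respect to $\mu$ of products $Y_-Y_+$, where $Y_-$ and $Y_+$ have modulus one and depend on the blocks before and after block $j$ respectively. By Lemma \ref{Aclt}(i),
\[
|E[Y_-b_jY_+]|\le|E[b_jY_+]|+16\alpha(r)\le32\alpha(r).
\]
So, under (C.1) alone,
\begin{equation}\label{covmix}
\Delta_n(P)\le Cm\,\alpha(r)\qquad\text{if }\lambda=\ell.
\end{equation}

Now let the sequence be associated and $\lambda$ arbitrary. The $T_j$ are associated by Lemma \ref{Aepw}. By Lemma \ref{Lder}, the functions $g$, $g_{10}$ and $g_{01}$ are bounded. So $G_j$ is bounded, and it is $C/\lambda$-Lipschitz in each $T_{j'}$ with $j'\ne j$. Also $b_j$ is $1/\lambda$-Lipschitz in $T_j$, and $|Eb_j|\le\lambda^{-1}E(|T_1|-\lambda)_+$. Write $E[b_jG_j]=\Cov(b_j,G_j)+Eb_j\,EG_j$ in \eqref{identity}. Lemma \ref{Alip} then gives
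\begin{equation}\label{covass}
\Delta_n(P)\le\frac{Cn}{\lambda^2}\sum_{k>r}\Gamma(k)+\frac{Cm}{\lambda}\,E(|T_1|-\lambda)_+ .
\end{equation}

\medskip\noindent\textbf{Choice of the parameters.} In cases (i) and (iii), take for large $n$
\[
\omega=\log\min(\eta_n,n),\qquad\lambda=\ell=\lceil\sqrt n/\omega\rceil,\qquad r=\lceil\sqrt n/\omega^2\rceil.
\]
Then $m\le\omega\sqrt n$. In case (iii), \eqref{covmix} gives $\Delta_n\le C\omega^{1+2\beta}n^{-(\beta-1)/2}$, which suffices. In case (i), Lemma \ref{Lcov} gives $\Gamma(k)\le Ce^{-ak/3}$ on $\mathcal A(d)$, and the last term of \eqref{covass} vanishes. So on both classes, for large $n$,
\[
\Delta_n\le C\omega^2\sqrt n\,\exp\big(-a\sqrt n/(3\omega^2)\big)\le\exp(-\sqrt n/\omega^3)\le\exp(-\sqrt n/\eta_n).
\]

In case (ii), let $\omega\to\infty$ with $\omega=n^{o(1)}$, and take
\[
\lambda=\sqrt n/\omega,\qquad\ell=\lceil n/\omega^4\rceil,\qquad r=\lceil n/\omega^5\rceil.
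\]
Then $m\le\omega^4$ and $\lambda/\sqrt\ell\sim\omega$. Lemma \ref{Lcov} gives $\sum_{k>r}\Gamma(k)\le Cr^{1-\beta/2}\log n$. Integrating the bound of Lemma \ref{Ltail} over $t>\lambda$ gives
\[
\lambda^{-1}E(|T_1|-\lambda)_+\le Ce^{-c\omega^\kappa}+C\ell^2\lambda^{-\beta-2}\le Ce^{-c\omega^\kappa}+C\omega^{\beta-6}n^{1-\beta/2}.
\]
By \eqref{covass},
\[
\Delta_n(\mathcal A(d))\le C\omega^{3\beta}n^{1-\beta/2}\log n+C\omega^4e^{-c\omega^\kappa}.
\]
The choice $\omega=(\log n)^{2/\kappa}$ proves the inequality in (ii). The choice $\omega=\exp\sqrt{\log n}$ gives $n^{1-\beta/2+o(1)}$ for every $\beta>2$.

\medskip\noindent\textbf{Efficiency.} We follow the method of Ghosh \cite{Ghosh}. All the above choices satisfy $r\to\infty$, $r/\ell\to0$, $\ell/n\to0$ and $\lambda/\sqrt n\to0$. In particular $m\to\infty$ and $m\ell/n\to1$. Fix a law in the class considered. Then $\sum\Gamma(k)<\infty$, and by Lemma \ref{Aclt}(ii) the variable $Z_n=\sqrt n(F_n(x_p)-p)$ converges in law to $N(0,\sigma^2)$, with $EZ_n^2\to\sigma^2>0$.

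Fix $t\in\R$. Put $x'=F^{-1}(p+t/\sqrt n)$ and $D_i=I(X_i\le x')-I(X_i\le x_p)$. We have $ED_i=t/\sqrt n$ and $|\Cov(D_0,D_k)|\le\min(|t|/\sqrt n,4\Gamma(|k|))$. By dominated convergence, $\varepsilon_n:=\sum_{k\in\mathbb Z}|\Cov(D_0,D_k)|\to0$. The blocks omit only $o(n)$ indices, so Chebyshev's inequality gives
\begin{equation}\label{lin}
\sqrt n\,(F_n(x')-p)=Z_n+t+o_P(1),\qquad n^{-1/2}\sum_jT_j(x')=Z_n+t+o_P(1).
\end{equation}

The variables $T_j(x_p)^2/\ell$ have the law of $Z_\ell^2$, so they are uniformly integrable and their mean tends to $\sigma^2$. After truncation at a fixed level $M$, two of them have covariance at most $16M^2\alpha(r)$ by Lemma \ref{Aclt}(i). Under association this covariance is at most $4M\sum_{k>r}\Gamma(k)$ by Lemma \ref{Alip}. In either case it tends to $0$, and Chebyshev's inequality yields $n^{-1}\sum_jT_j(x_p)^2\to\sigma^2$ in probability. Furthermore,
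\[
n^{-1}\sum_jE\big(T_j(x')-T_j(x_p)\big)^2\le\varepsilon_n+t^2\ell/n\to0.
\]
Hence $n^{-1}\sum_jT_j(x')^2\to\sigma^2$ in probability too.

With probability tending to one, no $T_j(x')$ is truncated. This needs proof only in case (ii). There $|ET_j(x')|=\ell|t|/\sqrt n=o(\lambda)$, so Lemma \ref{Ltail} bounds the probability of a truncation by $C\omega^4e^{-c\omega^\kappa}+C(\omega/\sqrt n)^{\beta-2}$, which tends to $0$.

Since $\zeta(v)=z\sqrt v+O(1)$, it follows that at the point $x'$
\[
W+\zeta(V)=\frac{\delta\sqrt n}{\lambda}\big(Z_n+t+z\sigma+o_P(1)\big).
\]
The factor in front tends to infinity, and the limit law of $Z_n$ has no atom. By \eqref{close} and \eqref{dual}, the events $\{L_n\le x'\}$ and $\{-Z_n-z\sigma<t\}$ differ by an event whose probability tends to $0$. Now $\sqrt n(F(L_n)-p)$ is at most $t$ when $L_n\le x'$, and at least $t$ otherwise. Letting $t$ run through a fine finite grid and using the tightness of $Z_n$, we get
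\[
\sqrt n\,(F(L_n)-p)=-Z_n-z\sigma+o_P(1).
\]
The same argument applies to $\{x_{n,p}\le x'\}=\{F_n(x')\ge p\}$, by \eqref{lin}, and gives
\begin{equation}\label{bahadur}
\sqrt n\,(F(x_{n,p})-p)=-Z_n+o_P(1).
\end{equation}
Subtracting proves \eqref{eff}.\qed

\section{Proof of Theorem \ref{T2}}
Let $P_0$, with expectation $E_0$, be the law of independent uniform variables. It belongs to $\mathcal A(d)\cap\mathcal M(d)$. Put
\[
\psi_0(u)=\frac{I(u\le p)-p}{\sqrt{p(1-p)}},\qquad N_n=n^{-1/2}\sum_{i=1}^n\psi_0(U_i).
\]
If $\psi$ is bounded, $\int_0^1\psi=0$ and $\int_0^1\psi^2\le1$, then
\begin{equation}\label{chaos}
\prod_{i=1}^n\big(1+\theta\psi(U_i)\big)=\sum_{j=0}^n\theta^je_j,\qquad E_0e_j^2\le n^j/j!,
\end{equation}
where $e_j$ is the $j$th elementary symmetric polynomial in the $\psi(U_i)$.

\medskip\noindent\textbf{Proof of (i).} In the spirit of Bahadur and Savage \cite{BS}, we hide some mass in events that the sample rarely sees. Here these are runs whose length is of order $\sqrt n$.

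Let $\pi_n(x)=P(L_n(x,\xi)\le p)$ for $x\in\R^n$. By \eqref{eff} and \eqref{bahadur},
\begin{equation}\label{test}
E_0\big|\pi_n-I(N_n>-z)\big|\to0,
\end{equation}
and the convergence also holds in $L^2$. Let $P_\theta$ be the law of independent variables with density $1+\theta(1-2u)$ on $(0,1)$. Apply \eqref{chaos} with $\psi(u)=1-2u$. By \eqref{test} and the bivariate central limit theorem, $n^{-1/2}E_0[\pi_ne_1]$ tends to $c_1:=\sqrt{p(1-p)}\,\Phi'(z)$. Hence
\begin{equation}\label{slope}
E_\theta\pi_n-E_0\pi_n=(c_1+o(1))\,\theta\sqrt n\qquad\text{if }\theta\sqrt n\to0.
\end{equation}

Put $K=4p/c_1$, $k=\lceil K\sqrt n\rceil$ and $\rho=d(k)/k$. Since $d$ is nonincreasing and summable, $kd(k)\to0$, and so $n\rho\to0$. Let $(B_j)$ be independent Bernoulli variables with mean $\rho$. Define
\[
R_i=\max_{i-k<j\le i}B_j,\qquad q=ER_0\sim k\rho,\qquad\theta=-\frac{q}{p(1-q)},\qquad X_i=Y_i-2R_i,
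\]
where $(Y_i)$ has law $P_\theta$ and is independent of $(B_j)$. Call $P$ the law of $(X_i)$. It is stationary, and it is associated by Lemma \ref{Aepw}. Its marginal has a density that is positive on $(0,1)$, and
\[
F(p)=q+(1-q)\big(p+\theta p(1-p)\big)=p.
\]
Thus $x_p=p$.

For $j\ge k$, the families $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ are independent. Outside an event of probability at most $k\rho$, the family $(X_i)_{i\ge1}$ is unchanged when all $B_j$ with $j\le0$ are replaced by $0$, and the modified family is independent of $(X_i)_{i\le0}$. So, for $1\le j<k$, both $\alpha(j)$ and $\Cov(U_0,U_j)$ are at most $k\rho=d(k)\le d(j)$. Hence $P\in\mathcal A(d)\cap\mathcal M(d)$.

The samples $(X_i)_{1\le i\le n}$ and $(Y_i)_{1\le i\le n}$ coincide outside an event of probability at most $(n+k)\rho$. Also $\theta\sqrt n\sim-Kn\rho/p\to0$. By \eqref{slope},
\[
P_0(L_n\le p)-P(L_n\le p)\ge(4+o(1))n\rho-(n+k)\rho=(3+o(1))n\rho.
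\]
For large $n$, one of the two laws therefore has coverage error at least $n\rho\ge c\sqrt n\,d(k)$.\qed

\medskip\noindent\textbf{Proof of (ii).} Write $\Delta=\Delta_n(\mathcal A(d))$.

\smallskip\noindent\emph{Step 1: reduction to ranks.} We use Ramsey's theorem, as is done for decision trees in \cite{MSM}. Fix $n$ and put $\pi(x)=P(L_n(x,\xi)\le0)$. Given positive even integers $a_1<\dots<a_n$, signs $\epsilon_1,\dots,\epsilon_n$ and a permutation $\tau$, consider the average of $\pi$ over the cube $\prod_i\epsilon_i[a_{\tau(i)},a_{\tau(i)}+1]$. Let $M\ge n$. By Lemma \ref{Aclass}(i), there is a set of $2M$ positive even integers such that, for each $(\epsilon,\tau)$, this average varies by at most $1/M$ over its $n$-element subsets.

Cut each of $(0,p)$ and $(p,1)$ into $M$ equal cells. Define an increasing map, affine on each cell, as follows. The cells of $(0,p)$ go onto the intervals $-[a,a+1]$ with $a$ among the $M$ smallest of our integers. The cells of $(p,1)$ go onto the intervals $[a,a+1]$ with $a$ among the $M$ largest. A product of $n$ distinct cells is mapped onto one of the above cubes, and $(\epsilon,\tau)$ is determined by the relative order of $u_1,\dots,u_n,p$ on that product. Products with a repeated cell have total measure at most $n^2/M$.

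Modify the map on a set of measure at most $1/M$ to obtain a continuous, strictly increasing $G_M$ with $G_M(p)=0$. Let $M\to\infty$ along a subsequence on which the finitely many nearly constant averages converge. Then $\pi(G_M(u_1),\dots,G_M(u_n))$ converges to a function $\pi_n:(0,1)^n\to[0,1]$ that depends only on the relative order of $u_1,\dots,u_n,p$. The convergence holds for integrals against continuous functions on $[0,1]^n$, and so, by boundedness, against all integrable functions.

If $(U_i)$ has uniform marginals and its law is in $\mathcal A(d)$, then the law of $(G_M(U_i))$ is in $\mathcal A(d)$ and has $x_p=0$. Consequently
\begin{equation}\label{size}
|E\pi_n(U_1,\dots,U_n)-\gamma|\le\Delta
\end{equation}
whenever $(U_1,\dots,U_n)$ also has a density. The left side of \eqref{test} is an affine functional of a $[0,1]$-valued $\pi_n$, so it passes to the limit in $M$. Since efficiency is uniform in $F$, \eqref{test} holds for the present $\pi_n$. For a rank-based bound this step is unnecessary, because $P(L_n(u,\xi)\le p)$ already has the required form.

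\smallskip\noindent\emph{Step 2: a slowly switching perturbation.} Put
\[
N=\lceil\beta\log_2n\rceil,\qquad\rho_0=\frac1{8nN^2},\qquad w=c_2\rho_0^{\beta/4},\qquad F_\pm(u)=u\pm\tfrac12(w-|u-p|)_+ ,
\]
where $c_2>0$ is a small constant. For large $n$, the $F_\pm$ are distribution functions on $(0,1)$ with densities between $1/2$ and $3/2$.

Let $(S_i)$ be the stationary Markov chain on $\{-1,1\}$ that at each step is replaced by an independent fair sign with probability $\rho$, and otherwise keeps its value. It can be driven by independent uniform variables $Y_i'$: set $S_i=-1$ if $Y_i'<\rho/2$, $S_i=1$ if $Y_i'>1-\rho/2$, and $S_i=S_{i-1}$ otherwise. This rule is nondecreasing in $(S_{i-1},Y_i')$. With further independent uniform variables $Y_i$, put $U_i=F_{S_i}^{-1}(Y_i)$.

The sequence $(U_i)$ is stationary with uniform marginals, and its finite-dimensional laws have densities. It is associated by Lemma \ref{Aepw}, since $U_i$ is nondecreasing in $Y_i$ and $-S_i$. As $E(U_i\mid S)=(1-S_iw^2)/2$,
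\[
\Cov(U_0,U_k)=\tfrac14w^4(1-\rho)^k\le C_\beta\,w^4(\rho k)^{-\beta},\qquad k\ge1.
\]
If $c_2=c_2(A,\beta)$ is small enough, the law of $(U_i)$ lies in $\mathcal A(d)$ for every $\rho\in[\rho_0,1]$. By \eqref{size}, $\Pi(\rho):=E\pi_n(U_1,\dots,U_n)$ satisfies $|\Pi(\rho)-\gamma|\le\Delta$ on that interval.

\smallskip\noindent\emph{Step 3: extrapolation to $\rho=0$.} Conditioning on the number of replacements gives
\[
\Pi(\rho)=\sum_{j=0}^{n-1}\binom{n-1}{j}\rho^j(1-\rho)^{n-1-j}\,t_j,
\]
with $t_j\in[0,1]$ independent of $\rho$. So $|\Pi(\rho)|\le e^2$ for complex $|\rho|\le1/n$. By Cauchy's estimates, the Taylor polynomial $Q$ of degree $N$ of $\Pi-\gamma$ at $0$ differs from $\Pi-\gamma$ by at most $e^22^{-N}\le e^2n^{-\beta}$ on $[0,1/(2n)]$. Let $\|\cdot\|$ be the supremum norm on that interval. Lemma \ref{Aclass}(ii) gives $\|Q'\|\le4nN^2\|Q\|$, and hence
\[
\|Q\|\le\Delta+e^2n^{-\beta}+\rho_0\|Q'\|\le\Delta+e^2n^{-\beta}+\tfrac12\|Q\|.
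\]
Since $Q(0)=\Pi(0)-\gamma$ and $|E_0\pi_n-\gamma|\le\Delta$, we obtain
\begin{equation}\label{upper}
|\Pi(0)-E_0\pi_n|\le3\Delta+2e^2n^{-\beta}.
\end{equation}

\smallskip\noindent\emph{Step 4: the value at $\rho=0$.} The number $\Pi(0)$ is the average of the expectations of $\pi_n$ under independent sampling from $F_+$ and from $F_-$. For an independent sample from a continuous law, the distribution of the relative order of $U_1,\dots,U_n,p$ depends only on the mass below $p$. As $F_\pm(p)=p\pm w/2$, we may replace $F_\pm$ by the densities $1\pm\theta\psi_0$, where $\theta=w/(2\sqrt{p(1-p)})$. Note that
\[
n\theta^2\asymp n^{1-\beta/2}(\log n)^{-\beta}\to0.
\]
By \eqref{chaos} with $\psi=\psi_0$,
\[
\Pi(0)-E_0\pi_n=\theta^2E_0[\pi_ne_2]+O(n^2\theta^4).
\]
The variable $e_2/n=\frac12\big(N_n^2-n^{-1}\sum_i\psi_0(U_i)^2\big)$ is bounded in $L^2$. So \eqref{test} gives
\[
n^{-1}E_0[\pi_ne_2]\to\tfrac12E\big[(Z^2-1)I(Z>-z)\big]=-\tfrac12z\,\Phi'(z),
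\]
which is nonzero because $\gamma\ne1/2$. The left side of \eqref{upper} is therefore at least $cn^{1-\beta/2}(\log n)^{-\beta}$ for large $n$. The term $n^{-\beta}$ is negligible in comparison, and (ii) follows.\qed

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{lemma}[\cite{EPW}]\label{Aepw}
Independent variables are associated. Functions of associated variables that are all coordinatewise nondecreasing, or all coordinatewise nonincreasing, are associated.
\end{lemma}

\begin{lemma}[\cite{BuS}, Theorem 1.5.3]\label{Alip}
Let $(Y_i)$ be associated and square integrable, and let $J,J'$ be finite. If $f_1$ is $u_i$-Lipschitz in coordinate $i\in J$ and $f_2$ is $v_j$-Lipschitz in coordinate $j\in J'$, then
\[
\big|\Cov\big(f_1(Y_i,i\in J),f_2(Y_j,j\in J')\big)\big|\le\sum_{i\in J}\sum_{j\in J'}u_iv_j\Cov(Y_i,Y_j).
\]
\end{lemma}

\begin{lemma}[\cite{NW}]\label{Amax}
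The partial sums $S_k$ of centered, square-integrable associated variables satisfy $E(\max_{1\le k\le K}S_k)^2\le ES_K^2$.
\end{lemma}

\begin{lemma}[\cite{Ibr,Newman}]\label{Aclt}
(i) Let $(X_i)$ be stationary. If the complex variables $Y,Y'$ have modulus at most $1$ and are functions of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ respectively, then $|E[YY']-EY\,EY'|\le16\alpha(k)$.

(ii) Let $(Y_i)$ be stationary, bounded and centered. Suppose that it is associated with summable covariances, or that it has summable strong mixing coefficients. If $v=\sum_{k\in\mathbb Z}\Cov(Y_0,Y_k)>0$, then $n^{-1/2}\sum_{i=1}^nY_i$ converges in law to $N(0,v)$, and its variance tends to $v$.
\end{lemma}

\begin{lemma}\label{Aclass}
(i) (Ramsey \cite{Ramsey}.) If the $n$-element subsets of an infinite set are colored with finitely many colors, there is an infinite subset whose $n$-element subsets all have the same color.

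(ii) (A.~A.~Markov; see \cite{BE}.) A real polynomial $Q$ of degree at most $N$ satisfies $\max_{[0,t]}|Q'|\le2N^2t^{-1}\max_{[0,t]}|Q|$.
\end{lemma}

\end{document}
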